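# Universal methods for hybrid composite optimization: the exact leading constant and checkable termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guigues, Liang and Monteiro gave parameter-free methods that minimize a hybrid composite function $\phi=f+h$ to accuracy $\bar\varepsilon$ with $\tilde{\mathcal O}(M_f^2/(\mu_\phi\bar\varepsilon)+L_f/\mu_\phi)$ oracle calls, where $\mu_\phi$ is the unknown strong convexity parameter of $\phi$. Later work attained the optimal order. This paper goes further in two ways. Its first method is parameter-free and needs $(\pi^2/4+o(1))M_f^2/(\mu_\phi\bar\varepsilon)$ calls. No deterministic method has a smaller leading constant, even if it knows every parameter. Its second method stops with a verifiable certificate of accuracy after $(\pi^2+o(1))M_f^2/(\mu_\phi\bar\varepsilon)$ calls. It needs only an upper bound on the distance to a solution, which enters the complexity logarithmically. Both methods are accelerated with respect to $L_f$.

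## 1 Introduction

We study the hybrid composite problem
$$\phi_*:=\min\{\phi(x):=f(x)+h(x):x\in\mathbb R^n\},\tag{1}$$
where $f$ and $h$ are closed convex functions and the subgradient oracle of $f$ satisfies $\|f'(x)-f'(y)\|\le 2M_f+L_f\|x-y\|$ on $\operatorname{dom}h$. Let $\mu_\phi$ be the largest $\mu$ for which $\phi-\mu\|\cdot\|^2/2$ is convex, and let $d_0$ be the distance from the initial point to the solution set. Following Guigues, Liang and Monteiro [1], we call a method $\mu_\phi$-universal if its complexity is expressed through $(M_f,L_f,\mu_\phi)$ although it knows none of them.

The main result of [1, Theorem 2.2] is that a composite subgradient method with initial stepsize $\lambda_0$ finds a $\bar\varepsilon$-solution in
$$\mathcal O\left(\min\left\{\Big(1+\frac{Q}{\mu_\phi\bar\varepsilon}\Big)\log\Big(1+\frac{\mu_\phi d_0^2}{\bar\varepsilon}\Big),\frac{Qd_0^2}{\bar\varepsilon^2}\right\}+\log\frac{2\lambda_0Q}{\bar\varepsilon}\right)\tag{2}$$
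iterations, where $Q:=M_f^2+\bar\varepsilon(L_f+\lambda_0^{-1})$. Its stopping test involves $\phi_*$. The concluding section of [1] asks for accelerated $\mu_\phi$-universal methods, and for one whose termination can be checked.

Our goal is to obtain accelerated $\mu_\phi$-universal methods that either

1. match the minimax complexity of fully informed methods, including its leading constant; or
2. stop on a checkable test, at a constant multiple of that complexity.

**Related literature.** Three groups of results are relevant.

*Universal methods.* Nesterov [2] and Lan [3] developed optimal methods for unknown smoothness. The parallel restart scheme of [4] also adapts to unknown growth. Jiang, Tang and Zhang [5], Lin and Zhang [6], and Kuruzov et al. [7] recently obtained the optimal order for unknown smoothness and unknown quadratic growth, without a target accuracy. Thus the removal of the logarithm from the nonsmooth term of (2) and the acceleration of its smooth term are known. These bounds are optimal only up to constant factors.

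*Exact constants.* Zoll and Grimmer [8] give an exactly minimax method for convex functions with bounded subgradient differences. Closest to our first result, Zhu, Zhang and Xia [9] study the projected subgradient method with stepsizes $1/(\mu t)$ and subgradients bounded by $G$. They show that the sharp asymptotic error of the best convex combination of $N$ iterates is $\pi^2G^2/(8\mu N)$. With $G^2=2M_f^2$ this is our constant, but their method must know $\mu$.

*Certificates.* Bundle-level methods [3] stop on a computable gap, at the rates for merely convex problems; see also [10]. The certificates behind the rates in [5, 6] bound the gap in terms of the unknown growth modulus.

**Our contribution.** Theorem 2.2 replaces (2) by a bound whose leading term is $(1+\mathcal O(\delta))M_f^2\,T(\mu_\phi,d_0)$. Here $\delta$ is chosen by the user, and $T$ is an explicit function that interpolates between $2d_0^2/\bar\varepsilon^2$ and $\pi^2/(4\mu_\phi\bar\varepsilon)$. Theorem 2.4 shows that this term is exact. Hence not knowing the parameters costs only a factor $1+o(1)$. Theorem 2.3 gives a single-thread, restart-free method with a checkable stopping test, within a factor $4+o(1)$ of the same lower bound. It answers the termination question of [1] whenever some bound on $d_0$ is available, in particular when $\operatorname{dom}h$ is bounded.

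Several tools are borrowed. The inexact prox black-box and the use of its parameter $\chi$ come from [1]. Our implementation of it combines acceleration [2] with inner subgradient steps, as in gradient sliding [11]. Letting a grid of learners share one query is the idea of MetaGrad [12], and our counting argument uses multiplicative weights [13]. Moving comparison points appear in [14], guess-and-check estimation of $\mu$ in [15], and regularized model gaps in [6, 16]. The lower bound uses a resisting oracle in the tradition of [17, 18].

**Organization of the paper.** Section 2 states the methods and the main results. Section 3 analyzes the two components of the first method. Section 4 proves the main theorems, and Section 5 contains concluding remarks. Appendix A collects technical results.

### 1.1 Basic definitions and notation

The norm is Euclidean, and $\ell_f(u;x):=f(x)+\langle f'(x),u-x\rangle$. We write $\Delta(x):=\phi(x)-\phi_*$ and call $x$ a $\bar\varepsilon$-solution if $\Delta(x)\le\bar\varepsilon$. The solution nearest to the initial point $\hat x_0\in\operatorname{dom}h$ is $x_*$. For $0\le\mu\le\mu_\phi$ and $t\in[0,1]$,
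$$\phi((1-t)x+ty)\le(1-t)\phi(x)+t\phi(y)-\tfrac\mu2t(1-t)\|x-y\|^2,\qquad\Delta(x)\ge\tfrac\mu2\|x-x_*\|^2.\tag{3}$$

Throughout, $p\ge20$ is an integer and $\delta:=1/p$. The constant $C$ and the constants hidden in $\mathcal O(\cdot)$ are absolute. We set $\omega\cot\omega:=1$ at $\omega=0$.

## 2 Two universal methods and a lower bound

We keep the assumptions of [1] and abbreviate $(M_f,L_f)$ to $(M,L)$:

- **(A1)** $f,h$ are proper, closed and convex, and $\operatorname{dom}h\subset\operatorname{dom}f$. An oracle returns $f(x)$ and $f'(x)\in\partial f(x)$ at any $x\in\operatorname{dom}h$.
- **(A2)** $\|f'(x)-f'(y)\|\le2M+L\|x-y\|$ for all $x,y\in\operatorname{dom}h$.
- **(A3)** Problem (1) has a solution.

Our methods access $h$ through its values and its prox map. Every oracle call is counted, including those in rejected steps. Both methods use the black-box of [1], here with a prescribed stepsize and an affine model.

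---

**BB**$(x,\chi,\lambda,\varepsilon)$

**Input:** $x\in\mathbb R^n$, $\chi\in\{0,\delta\}$ and $\lambda,\varepsilon>0$.

**Output:** $y\in\operatorname{dom}h$ and an affine function $\gamma\le\phi$, with gradient $s$, such that for all $u$,
$$\gamma(u)\ge\phi(y)-\varepsilon+\frac\chi{2\lambda}\|y-x\|^2+\langle s,u-x\rangle+\frac\lambda2\|s\|^2.\tag{4}$$

---

The following result is proved in Appendix A.2.

**Proposition 2.1.** *BB has a parameter-free implementation that makes at most*
$$(1+\mathcal O(\delta))\frac{\lambda M^2}{\varepsilon}+\mathcal O(p^4)\big(1+\sqrt{\lambda L}\big)\tag{5}$$
*oracle calls. It consists of trials of $\mathcal O(p^2)$ calls each, and it ends after the first trial if that trial is accepted. The first trial is accepted whenever $\lambda(M^2/\varepsilon+p^2L)\le1/10$.*

We next define the function $T$. Given $\mu,d>0$, let $\omega\in(0,\pi/2)$ solve the first equation below, and define $T$ by the second:
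$$\frac{2\sin^2\omega}{\omega\cot\omega+\cos^2\omega}=\frac{\mu d^2}{\bar\varepsilon},\qquad T(\mu,d):=\frac{\omega(\omega+\sin\omega\cos\omega)}{\mu\bar\varepsilon}.\tag{6}$$
The solution exists and is unique because the left side increases from $0$ to $\infty$. For $\mu=0$, set $\omega:=0$ and $T(0,d):=2d^2/\bar\varepsilon^2$. By Lemma A.1,
$$\min\Big\{\frac1{\mu\bar\varepsilon},\frac{d^2}{\bar\varepsilon^2}\Big\}\le T(\mu,d)\le\min\Big\{\frac{\pi^2}{4\mu\bar\varepsilon},\frac{2d^2}{\bar\varepsilon^2}\Big\}.\tag{7}$$
Moreover, $\mu\bar\varepsilon\,T(\mu,d)\to\pi^2/4$ as $\mu d^2/\bar\varepsilon\to\infty$.

### 2.1 A universal multi-track method

The first method runs many inexact proximal point recursions, called *tracks*, one for each guess of the parameters. The tracks share their oracle calls through the following routine, which takes a prox step from $K$ centers at nearly the cost of one.

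---

**SBB**$(x^1,\dots,x^K;\lambda,\varepsilon)$

0. Set $\nu=\lambda/p^9$, and $z^i=x^i$, $r^i=p^9$ for all $i$. Call $i$ *active* while $r^i>0$.
1. Let $\varpi^i$ be weights on the active indices that sum to one and are proportional to $(1+\delta)^{r^i/p^6}$. Set $x=\sum_i\varpi^iz^i$, $(y,\gamma)=\mathrm{BB}(x,0,\nu,\varepsilon)$ and $s=\nabla\gamma$.
2. For each active $i$, let
$$c^i=\max\Big\{0,\,1+\frac{2\langle s,z^i-x\rangle}{\nu\|s\|^2}\Big\}\quad(c^i=1\text{ if }s=0),\qquad\bar c^i=\min\{c^i,r^i\},$$
and update $z^i\leftarrow z^i-\bar c^i\nu s$ and $r^i\leftarrow r^i-\bar c^i$.
3. If some index is active, go to step 1. Otherwise return $z^1,\dots,z^K$.

---

The *incumbent* is the point of least objective value among $\hat x_0$, the iterates of step 0 of U-MT below, and all points returned so far by BB.

A track is specified by $\omega\in[0,\pi/2]$, $a>0$, and stepsizes $\tau_1,\dots,\tau_N>0$ with sum $S$. Let $\sigma(r)=\sin(\omega r)/\sin\omega$, with $\sigma(r)=r$ if $\omega=0$, and set
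$$r_k=1-\frac{\tau_1+\dots+\tau_k}S,\quad W_k=\delta+(1-\delta)\sigma(r_k),\quad B_k=\frac{(1-\delta)^2\sigma'(r_k)^2}{aS},\quad t_k=\frac{\tau_kB_k}{W_{k-1}(W_{k-1}-W_k)}.$$
The track starts from $v_0=\hat x_0$. Let $y_{k-1}$ be the incumbent at the start of its $k$-th step. In that step it submits a center $x_k$ to SBB with stepsize $\tau_k$, receives $z_k$, and computes $v_k$, where
$$x_k=y_{k-1}+t_k\frac{B_{k-1}}{B_k}(v_{k-1}-y_{k-1}),\qquad v_k=y_{k-1}+\frac{W_k}{t_kW_{k-1}}(z_k-y_{k-1}).\tag{8}$$
The track is discarded after $N$ steps.

---

**U-MT**$(\hat x_0,\lambda_0,\bar\varepsilon,p)$

Let $\varepsilon=\delta^3\bar\varepsilon$, $\eta=p^3\bar\varepsilon$ and $R=2p^7$. Let $J$ be the least integer with $(1+\delta)^J\ge1+p$.

0. *(Probe.)* Set $\lambda=\lambda_0$. For $k=1,2,\dots$, let $\hat x_k$ minimize $\ell_f(\cdot;\hat x_{k-1})+h+\|\cdot-\hat x_{k-1}\|^2/(2\lambda)$, halving $\lambda$ and recomputing until
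$$f(\hat x_k)-\ell_f(\hat x_k;\hat x_{k-1})\le\frac{\|\hat x_k-\hat x_{k-1}\|^2}{2\lambda}+\frac{\bar\varepsilon}2.$$
End the probe at the first $k\ge2$ with $\|\hat x_k-\hat x_{k-1}\|>\|\hat x_{k-1}-\hat x_{k-2}\|/2$. For $j\ge1$ define
$$T_j=\frac{(1+\delta)^{j-1}\lambda}{30\bar\varepsilon},\qquad\lambda_j=\frac{\delta\varepsilon T_j}{R[(1+\delta)^J-1]},$$
and start with $j=1$.
1. *(Warm start.)* Let $Y(x,\varepsilon')$ be the point returned by $\mathrm{BB}(x,0,4\bar\varepsilon T_j,\varepsilon')$. Compute $w_0=Y(\hat x_0,\eta)$ and $w_1=Y(w_0,\eta)$. Let $I\ge0$ be the least integer with $2^I\eta\ge\phi(w_0)-\phi(w_1)$. Compute $w_{i+1}=Y(w_i,2^{I-i}\eta)$ for $i=1,\dots,I$.
2. *(Launch.)* Create a track for each $\omega\in\{i\pi/(2p^2):0\le i\le p^2\}$ and $a\in\{ip^2:4\le i\le p\}$. Its stepsizes are $\lambda_j,\dots,\lambda_{j+J-1}$, each used $R$ times in a row.
3. *(Advance.)* Repeat $R$ times: advance all existing tracks by one step, using one call of SBB with parameters $(\lambda_j,\varepsilon)$. Then increase $j$ by one and go to step 1.

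---

The probe is Nesterov's universal primal gradient method [2]. At most $p^5$ tracks exist at any time, since $J\le p^2$. A track launched in phase $j$ has $S=\varepsilon T_j$.

**Theorem 2.2.** *Let $0\le\mu\le\mu_\phi$, let $d\ge d_0$ be positive, and set $T_*=T(\mu,d)$. The incumbent of U-MT is a $\bar\varepsilon$-solution after at most*
$$(1+C\delta)M^2T_*+C\delta^{-22}\big(1+\sqrt{QT_*}\big)\log\Big(2+\frac{\mu d^2}{\bar\varepsilon}\Big)+\log_2\frac{\lambda_0Q}{\bar\varepsilon}\tag{9}$$
*oracle calls.*

Three remarks are in order. First, take $(\mu,d)=(\mu_\phi,d_0)$. In (2), the logarithm is multiplied by a quantity of order $QT_*$. In (9), it is multiplied by the square root of that quantity.

Second, choose $p=\max\{20,\lceil\bar\varepsilon^{-1/50}\rceil\}$. If $M>0$, then (9) equals $(1+o(1))M^2T_*$ as $\bar\varepsilon\to0$, uniformly in the dimension. For $\mu_\phi>0$ this is
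$$\Big(\frac{\pi^2}4+o(1)\Big)\frac{M^2}{\mu_\phi\bar\varepsilon}.$$

Third, (9) counts the calls until $\Delta\le\bar\varepsilon$ holds, as (2) does. The next method also detects this event.

### 2.2 A universal method with checkable termination

In this subsection a number $D\ge d_0$ is given. The diameter of $\operatorname{dom}h$ will do when it is finite.

The state of the method is $(y,\gamma,m,\kappa)$. Here $y\in\operatorname{dom}h$, $\gamma\le\phi$ is affine, $m>0$ estimates $1/\mu_\phi$, and $\kappa>0$ measures progress. Let $\hat\varepsilon=(1-\delta)\bar\varepsilon$, and attach to each state the quantities
$$e=\phi(y)-\gamma(y),\quad g=\nabla\gamma,\quad\theta=\arctan\kappa^{-1/2},\quad A=\frac\kappa{1+\kappa},\quad b=\hat\varepsilon-Ae-\frac{m\kappa}2\|g\|^2.$$
A superscript $+$ refers to the trial state $(y^+,\gamma^+,m,\kappa^+)$.

---

**U-CT**$(\hat x_0,\lambda_0,\bar\varepsilon,p,D)$

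Initially $m=\lambda_0$.

0. Compute $(y,\gamma)=\mathrm{BB}(\hat x_0,\delta,\delta^2m,\bar\varepsilon)$ and set $\kappa=\delta\hat\varepsilon/(\hat\varepsilon+e+m\|g\|^2)$.
1. If $\phi(y)-\gamma(\hat x_0)+D\|g\|\le\bar\varepsilon$, **stop** and return $y$.
2. Set $\kappa^+=(1+\delta^2)\kappa$ and
$$\alpha=1-\frac A{A^+},\quad\Lambda=m(1+\kappa),\quad\lambda=\frac{\alpha\Lambda}{1-\alpha},\quad\varepsilon=\frac{b(\theta-\theta^+)}{\theta(A^+-A)}.$$
Compute $(y',\gamma')=\mathrm{BB}(y-\Lambda g,\delta,\lambda,(1-\delta)\varepsilon)$ and set $(y^+,\gamma^+)=(1-\alpha)(y,\gamma)+\alpha(y',\gamma')$.
3. If $b^+/\theta^+\ge b/\theta$, adopt the trial state (**serious update**). Otherwise set $m\leftarrow(1+\delta)m$ and $\kappa\leftarrow\kappa/(1+\delta)^2$ (**null update**). Go to step 1.

*Reset rule.* Until the first null update, a call of BB is aborted if its first trial is rejected. Then $m$ is halved and the current step is repeated.

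---

Since $\phi_*\ge\gamma(x_*)\ge\gamma(\hat x_0)-D\|g\|$, the test in step 1 proves that $y$ is a $\bar\varepsilon$-solution. Its validity does not rest on strong convexity.

**Theorem 2.3.** *Let $0<\mu\le\mu_\phi$. U-CT stops after at most*
$$(1+C\delta)\frac{\pi^2M^2}{\mu\bar\varepsilon}+C\delta^{-7}\Big(1+\sqrt{\frac L\mu}\Big)\log\Big(2+\frac Q{\mu\bar\varepsilon}+\frac{QD^2}{\bar\varepsilon^2}\Big)+C\delta^{-2}\log\frac{\lambda_0Q}{\bar\varepsilon}\tag{10}$$
*oracle calls.*

We add two remarks. First, the iterates do not depend on $D$. If no bound is available and step 1 is omitted, the method still produces a $\bar\varepsilon$-solution within the bound (10) with $D=d_0$. Second, for $M>0$ and the choice of $p$ made after Theorem 2.2, (10) equals $(\pi^2+o(1))M^2/(\mu\bar\varepsilon)$.

### 2.3 A lower bound

The next result applies to methods that know $h$ and all the parameters.

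**Theorem 2.4.** *Let $M,d,\bar\varepsilon>0$ and $\mu\ge0$ satisfy $\mathcal N:=M^2T(\mu,d)\ge4$. Let $N=\lfloor(\sqrt{\mathcal N}-1)^2\rfloor$, $n\ge2N$ and $\hat x_0=0$. Let $h$ equal $\mu\|\cdot\|^2/2$ on the ball $\{\|x\|\le d\}$ and $+\infty$ elsewhere. For every deterministic method that makes fewer than $N$ oracle calls, there is a convex $f$ satisfying (A2) with parameters $(M,0)$ on which the output is not a $\bar\varepsilon$-solution.*

These instances have $\mu_\phi\ge\mu$ and $d_0\le d$. Hence the leading term of (9) is exact for every value of $\mu d^2/\bar\varepsilon$.

## 3 Shared prox steps and tracks

We first show that sharing affects the leading term of (5) only by a factor $1+\mathcal O(\delta)$.

**Proposition 3.1.** *If $K\le p^5$, then SBB makes at most $(1+\mathcal O(\delta))\lambda M^2/\varepsilon+\mathcal O(p^{13})(1+\sqrt{\lambda L})$ oracle calls. On exit, the incumbent $\hat y$ satisfies, for every $i$ and every $u\in\operatorname{dom}h$,*
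$$2\lambda[\phi(\hat y)-\phi(u)-\varepsilon]\le\|x^i-u\|^2-\|z^i-u\|^2.\tag{11}$$

*Proof.* An update with $\bar c^i>0$ changes $\|z^i-u\|^2$ by
$$2\bar c^i\nu\Big[\langle s,u-z^i\rangle+\frac{\bar c^i\nu}2\|s\|^2\Big]\le2\bar c^i\nu\Big[\langle s,u-x\rangle+\frac\nu2\|s\|^2\Big]\le2\bar c^i\nu\,[\phi(u)-\phi(\hat y)+\varepsilon].$$
The first inequality uses $\bar c^i\le c^i$, and the second uses (4). For each $i$ the numbers $\bar c^i\nu$ add up to $\lambda$, which gives (11).

It remains to count the rounds. Call a round *irregular* if some active $i$ has $c^i>p^6$. Then $r^i$ drops to zero or falls by at least $p^6$, which happens at most $p^3$ times for each $i$. So there are at most $p^8$ irregular rounds.

The potential $\Phi=\sum_{i\text{ active}}(1+\delta)^{r^i/p^6}$ never increases. The definition of $x$ gives $\sum_i\varpi^ic^i\ge1$. By convexity, $(1+\delta)^{-t}\le1-t\delta/(1+\delta)$ for $t\in[0,1]$. Hence each regular round multiplies $\Phi$ by at most $1-1/((1+\delta)p^7)$.

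Initially $\log\Phi\le5\log p+p^2\le(1+\delta)p^2$, and $\Phi>1$ while some index is active. So there are at most $1+(1+\delta)^2p^9$ regular rounds. Multiplying the $(1+\mathcal O(\delta))p^9$ rounds by the bound (5) for stepsize $\nu$ completes the proof. ∎

The next result bounds the error of a track whose parameters are valid for the instance. Let $y_N$ be the incumbent after the last step of the track.

**Proposition 3.2.** *Let $0\le\mu\le\mu_\phi$. A track with $a\ge4p^2$ and $\omega^2\le\mu aS$, advanced by SBB with tolerance $\varepsilon$, satisfies*
$$(1-\delta)\Delta(y_N)\le a\varepsilon+\frac{(\omega\cot\omega)^2d_0^2}{2aS}+\frac{a\max_k\tau_k}S\,\Delta(y_0).\tag{12}$$

*Proof.* Let $w_k=W_{k-1}-W_k$, $\alpha_k=w_k/W_{k-1}$ and $A_k=\alpha_k/t_k$. On $[0,1]$, the function $\sigma'$ is nonincreasing and concave, with values in $[0,\pi/2]$. Hence the ratio of $w_k$ to $(1-\delta)\sigma'(r_k)\tau_k/S$ lies in $[1/2,1]$. Since $W_{k-1}\ge\delta$, this gives
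$$A_k=\frac{w_k^2}{\tau_kB_k}\le\frac{a\tau_k}S,\qquad0<t_k\le\frac{\pi p}a\le\delta.\tag{13}$$
Since $\sigma'^2+\omega^2\sigma^2$ is constant and $\omega^2\le\mu aS$, we also have
$$0\le B_k-B_{k-1}\le\mu w_k(W_{k-1}+W_k-2\delta).\tag{14}$$

Define comparison points by $u_0=x_*$ and $u_k=(1-\alpha_k)u_{k-1}+\alpha_ky_{k-1}$, and set
$$\Delta_k=\Delta(y_k),\quad U_k=\Delta(u_k),\quad P_k=\frac{B_k\|v_k-u_k\|^2}{2W_k^2},\quad\Theta_k=\frac{\|u_{k-1}-y_{k-1}\|^2}{2W_{k-1}^2}.$$
Let $u=y_{k-1}+t_k(u_{k-1}-y_{k-1})$ and $\beta=B_{k-1}/B_k\in[0,1]$. By (8),
$$x_k-u=t_k[\beta(v_{k-1}-u_{k-1})+(1-\beta)(y_{k-1}-u_{k-1})],\qquad z_k-u=\frac{t_kW_{k-1}}{W_k}(v_k-u_k).$$
Multiply (11) by $A_k/(2\tau_k)$. The identity $A_kt_k^2/\tau_k=B_k/W_{k-1}^2$ and the convexity of $\|\cdot\|^2$ give
$$A_k[\phi(y_k)-\phi(u)-\varepsilon]\le P_{k-1}-P_k+(B_k-B_{k-1})\Theta_k.$$
Bounding $\phi(u)$ by (3), and using $1-t_k\ge1-\delta/W_{k-1}$, we obtain
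$$\begin{aligned}&\alpha_k(\Delta_{k-1}-U_{k-1})+\mu w_k(W_{k-1}-\delta)\Theta_k\\&\qquad\le P_{k-1}-P_k+(B_k-B_{k-1})\Theta_k+A_k(\varepsilon+\Delta_{k-1}-\Delta_k).\end{aligned}\tag{15}$$

Next let $c_k=1-\delta/W_k\ge0$. Then $c_k(1-\alpha_k)=c_{k-1}-\alpha_k$ and $c_k\alpha_k=\alpha_k-(c_{k-1}-c_k)$. Applying (3) to $u_k$ and multiplying by $c_k$ gives
$$c_kU_k-c_{k-1}U_{k-1}+(c_{k-1}-c_k)\Delta_{k-1}+\mu w_k(W_k-\delta)\Theta_k\le\alpha_k(\Delta_{k-1}-U_{k-1}).\tag{16}$$

Add (15) and (16), drop the terms in $\Theta_k$ by (14), and sum over $k$. We have $U_0=0$, the numbers $c_k$ decrease from $1-\delta$ to $0$, and $\Delta_k$ is nonincreasing. Therefore
$$(1-\delta)\Delta_N\le P_0+\varepsilon\sum_kA_k+\Delta_0\max_kA_k.$$
Now (12) follows from (13), $P_0=B_0d_0^2/2$ and $\sigma'(1)=\omega\cot\omega$. ∎

## 4 Proofs of Theorems 2.2, 2.3 and 2.4

### 4.1 Proof of Theorem 2.2

Write $\mathcal L=\log(2+\mu d^2/\bar\varepsilon)$. By (7),
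$$d^2/\bar\varepsilon^2\le T_*\max\{1,\mu d^2/\bar\varepsilon\}.\tag{17}$$
We begin with the probe and the warm start.

**Lemma 4.1.** *Within $\mathcal O(\log(2+Qd^2/\bar\varepsilon^2))+\log_2(\lambda_0Q/\bar\varepsilon)$ calls, the probe either finds a $\bar\varepsilon$-solution or ends with $1/(240Q)\le T_1\le T_*$.*

*Proof.* By (A2), $f(x)-\ell_f(x;y)\le2M\|x-y\|+L\|x-y\|^2/2$. So the test passes whenever $\lambda(4M^2+\bar\varepsilon L)\le\bar\varepsilon$, as in [1, Lemma 2.1]. Hence $\lambda\ge\bar\varepsilon/(8Q)$ throughout, which bounds the number of halvings and gives $T_1\ge1/(240Q)$.

Let $\rho_k=\|\hat x_k-x_*\|$ and $l_k=\|\hat x_k-\hat x_{k-1}\|$. The optimality of $\hat x_k$ and the test give $2\lambda(\Delta(\hat x_k)-\bar\varepsilon/2)\le\rho_{k-1}^2-\rho_k^2$. As long as $\Delta(\hat x_k)>\bar\varepsilon$, it follows that
$$\lambda\max\{\bar\varepsilon,\mu\rho_k^2/2\}\le\rho_{k-1}^2-\rho_k^2\le\min\{d^2,2dl_k\}.$$
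Before the probe ends we have $l_k\le2^{2-k}d$, and hence $2^k\le64Qd^2/\bar\varepsilon^2$. This proves the bound on the calls.

The display also gives $\lambda\le d^2/\bar\varepsilon$. Suppose that the final stepsize satisfied $\lambda\mu\ge30$. Then $\rho_k\le\rho_{k-1}/4$ and $\rho_{k-1}\le\rho_{k-2}/4$. Thus $l_k\le5\rho_{k-1}/4\le5l_{k-1}/12$, and the probe would not have ended. So $\lambda\mu<30$, and (7) gives $T_1\le T_*$. ∎

**Lemma 4.2.** *In phase $j$, $I+2=\mathcal O(\log(2+d^2/(\bar\varepsilon^2T_j)))$. If $T_j\ge T_*$, the incumbent has gap at most $2\eta$ after step 1.*

*Proof.* Let $\lambda=4\bar\varepsilon T_j$. By (4) with $u=x_*$,
$$\Delta(Y(x,\varepsilon'))\le\varepsilon'+\|x-x_*\|^2/(2\lambda).$$
Hence $\phi(w_0)-\phi(w_1)\le\Delta(w_0)\le\eta+d^2/(2\lambda)$, which bounds $I$.

Let $T_j\ge T_*$. By (7), either $\lambda\ge4d^2/\bar\varepsilon$ or $\lambda\mu\ge4$. In the first case $\Delta(w_0)\le2\eta$. In the second case, (3) gives $\Delta(Y(x,\varepsilon'))\le\varepsilon'+\Delta(x)/4$. Thus $\Delta(w_1)\le\eta+(\Delta(w_1)+2^I\eta)/4$, so $\Delta(w_1)\le2^{I+1}\eta$. By induction $\Delta(w_i)\le2^{I-i+2}\eta$, and in particular $\Delta(w_{I+1})\le2\eta$. ∎

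**Proof of Theorem 2.2.** By (17), the cost in Lemma 4.1 is within (9). We may therefore assume that $1/(240Q)\le T_1\le T_*$. Let $j_0$ be the first index with $T_{j_0}\ge(1+\delta)^2T_*/(1-6\delta)$, and let $j_1=j_0+J-1$. Then $T_{j_0}=(1+\mathcal O(\delta))T_*$ and $T_{j_1}=\mathcal O(pT_*)$.

*Some track launched in phase $j_0$ succeeds.* Take $\omega$ from (6) and $\theta\in[1/2,1)$ from Lemma A.1. Let $\theta'$ be the largest multiple of $\delta$ not exceeding $\theta-2\delta$. Then $\theta'\ge(1-6\delta)\theta$, and $a=\theta'p^3$ belongs to the grid.

If $\omega\ge\pi\delta/2$, round $\omega$ up to a grid point $\omega'$. Otherwise take $\omega'=0$, and note that $\omega\cot\omega\ge\cos\omega\ge1/(1+\delta)$. In both cases,
$$\omega'\le(1+\delta)\omega,\qquad\omega'\cot\omega'\le(1+\delta)\,\omega\cot\omega,\qquad aS=\theta'\bar\varepsilon T_{j_0}\ge(1+\delta)^2\theta\bar\varepsilon T_*.$$

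By Lemma A.1, $\omega'^2\le\mu aS$, so Proposition 3.2 applies to the track $(\omega',a)$. The first term of (12) is at most $(\theta-2\delta)\bar\varepsilon$. The second is at most $(1-\theta)\bar\varepsilon$ by Lemma A.1. The third is at most $2p^3\eta/R=\delta\bar\varepsilon$ by Lemma 4.2. Their sum is $(1-\delta)\bar\varepsilon$, so the incumbent is a $\bar\varepsilon$-solution by the end of phase $j_1$.

*The cost of phases $1,\dots,j_1$.* Summing geometric series gives
$$\sum_{j\le j_1}\frac{R\lambda_j}\varepsilon\le\frac{(1+\delta)^JT_{j_0}}{(1+\delta)^J-1}\le(1+\delta)T_{j_0},\qquad\sum_{j\le j_1}T_j=\mathcal O(p^2T_*),$$
$$\sum_{j\le j_1}\sqrt{T_j}\Big(1+\log\frac{T_{j_1}}{T_j}\Big)=\mathcal O\big(p^{3/2}\sqrt{T_*}\big).$$
Every stepsize $\lambda$ in phase $j$ is at most $4\bar\varepsilon T_j$, and $QT_j\ge1/240$. Hence $1+\sqrt{\lambda L}=\mathcal O(\sqrt{QT_j})$. By Proposition 3.1, step 3 costs in total
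$$(1+\mathcal O(\delta))M^2T_*+\mathcal O\big(p^{22}\sqrt{QT_*}\big).$$

In step 1, the reciprocals of the tolerances sum to at most $4/\eta$. By (5), (17) and Lemma 4.2, this step costs
$$\mathcal O(\delta^3M^2T_j)+\mathcal O(p^4)\sqrt{QT_j}\,\big(\mathcal L+\log(T_{j_1}/T_j)\big)$$
in phase $j$. The sum over $j\le j_1$ is $\mathcal O(\delta M^2T_*+p^6\sqrt{QT_*}\,\mathcal L)$. Adding the costs proves (9). ∎

### 4.2 Proof of Theorem 2.3

The definitions in step 2 of U-CT give
$$A^+-A=\frac{\delta^2\kappa}{(1+\kappa)(1+\kappa^+)},\qquad\alpha\le\frac{\delta^2}\kappa,\qquad\lambda=\delta^2m\,\frac{1+\kappa}{1+\kappa^+}\in\Big[\frac{\delta^2m}{1+\delta^2},\delta^2m\Big].\tag{18}$$
The first lemma shows that null updates cease once $m$ slightly exceeds $1/\mu$.

**Lemma 4.3.** *If $b>0$ and $\mu m\ge1+3\delta$, then step 3 performs a serious update.*

*Proof.* Let $s=\nabla\gamma'$, $x=y-\Lambda g$, $v=y'-y$ and $\bar\Lambda=\Lambda+\lambda$. Then $\lambda=\alpha\bar\Lambda$, and
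$$w:=y'-x+\lambda s=v+\bar\Lambda g^+.$$
Let $e'=\phi(y')-\gamma'(y')\ge0$. By (4) with $u=y'$,
$$e'\le(1-\delta)\varepsilon+\frac{1-\delta}{2\lambda}\|y'-x\|^2-\frac1{2\lambda}\|w\|^2.$$
Divide by $1-\delta$, and use $e'\ge0$ and $1/(1-\delta)\ge1+\delta$. This yields
$$e'\le\varepsilon-\langle s,v+\Lambda g\rangle-\frac\lambda2\|s\|^2-\frac\delta{2\lambda}\|w\|^2.$$
By (3) and by expanding $\|g^+\|^2$, we also have
$$e^+\le(1-\alpha)e+\alpha e'+\alpha(1-\alpha)\Big[\langle s-g,v\rangle-\frac\mu2\|v\|^2\Big],$$
$$\frac{\bar\Lambda}2\|g^+\|^2=(1-\alpha)\frac\Lambda2\|g\|^2+\alpha\Lambda\langle s,g\rangle+\frac{\alpha\lambda}2\|s\|^2.$$
The last three relations combine to give
$$e^++\frac{\bar\Lambda}2\|g^+\|^2\le(1-\alpha)\Big(e+\frac\Lambda2\|g\|^2\Big)+\alpha\varepsilon-\alpha\,\Xi,$$
where
$$\Xi=\langle g^+,v\rangle+\frac{(1-\alpha)\mu}2\|v\|^2+\frac\delta{2\lambda}\|w\|^2.$$

Define $H$ by $1/H=1/(\mu\Lambda-1)+\alpha/\delta$. Young's inequality for $\langle g^+,v\rangle$, followed by the Cauchy–Schwarz inequality for $\bar\Lambda g^+=w-v$, gives
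$$\Xi\ge-\frac{\bar\Lambda}2\|g^+\|^2+\frac1{2\bar\Lambda}\Big[(\mu\Lambda-1)\|v\|^2+\frac\delta\alpha\|w\|^2\Big]\ge\frac{\bar\Lambda}2(H-1)\|g^+\|^2.$$
Consequently,
$$e^++\frac{\Lambda+\lambda H}2\|g^+\|^2\le(1-\alpha)\Big(e+\frac\Lambda2\|g\|^2\Big)+\alpha\varepsilon.\tag{19}$$

By the hypothesis and (18), $\kappa/H\le1/(1+3\delta)+\delta\le1-\delta$. Hence $\lambda H\ge\delta^2m\kappa$, that is, $\Lambda+\lambda H\ge m(1+\kappa^+)$. Multiplying (19) by $A^+$ now gives $b^+\ge b-(A^+-A)\varepsilon=b\theta^+/\theta$. ∎

We measure the remaining work by the potential $Z:=m\theta^2/b$. The next lemma bounds the price of revising $m$.

**Lemma 4.4.** *If $b>0$, a null update does not decrease $b$. It increases $Z$ by at most $\pi^2/(4\hat\varepsilon)$ times the increase of $m$.*

*Proof.* Keep $(y,\gamma)$ fixed and follow the path $(m\exp(t),\kappa\exp(-2t))$ for $0\le t\le\log(1+\delta)$. Along it, $\dot m=m$ and $\dot\theta=\sin\theta\cos\theta$. Since $A=\cos^2\theta$, we have $\dot A=-2A\sin^2\theta$, while $m\kappa$ has derivative $-m\kappa$. Hence
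$$\dot b\ge\varrho(\hat\varepsilon-b)\ge0,\qquad\varrho:=\min\{1,2\sin^2\theta\}.$$
With $X=\theta/b$, it follows that
$$\frac{\dot Z}{\dot m}\le\big((1+\varrho)\theta+\sin2\theta\big)X-\varrho\hat\varepsilon X^2\le\frac1{\hat\varepsilon}\cdot\frac{((1+\varrho)\theta+\sin2\theta)^2}{4\varrho}.$$
For $\theta\ge\pi/4$, the last fraction is $(2\theta+\sin2\theta)^2/4\le\pi^2/4$. For $\theta<\pi/4$, it equals
$$\tfrac18\big(\theta/\sin\theta+2\theta\sin\theta+2\cos\theta\big)^2\le\tfrac18(1.12+1.12+2)^2<\pi^2/4.\qquad\blacksquare$$

**Proof of Theorem 2.3.** Let $\zeta=\pi^2/(4(1-\delta)\hat\varepsilon)$ and $\bar m=(1+\delta)(1+3\delta)/\mu$. Let $\mathcal L$ denote the first logarithm in (10).

*Invariants.* We claim that $b>0$ and $Z\le\zeta m$ throughout. Both hold after step 0, where $b\ge(1-\delta)\hat\varepsilon$. A reset does not decrease $b$, and null updates are covered by Lemma 4.4. A serious update gives $b^+>0$ and
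$$Z-Z^+\ge Z(\theta-\theta^+)/\theta.\tag{20}$$

*The cost of one call.* We have
$$\theta-\theta^+=\int_\kappa^{\kappa^+}\frac{dt}{2\sqrt t\,(1+t)}\ge\frac{\delta^2\kappa}{2\sqrt{\kappa^+}(1+\kappa^+)}.$$
With (18), this gives $\lambda(A^+-A)\le4(1+\delta^2)m(\theta-\theta^+)^2$. The concavity of $\arctan$ gives $\theta^+\ge\theta/\sqrt{1+\delta^2}$. Therefore
$$\frac\lambda\varepsilon\le4(1+\delta^2)Z\,\frac{\theta-\theta^+}\theta\le3\delta^2\zeta m.\tag{21}$$

*Resets and null updates.* By (18) and (21), every call of BB has stepsize at most $\delta^2m$ and a ratio of stepsize to tolerance at most $m/\bar\varepsilon$. By Proposition 2.1, a reset requires $mQ/\bar\varepsilon>1/10$. Hence $m\ge\bar\varepsilon/(20Q)$ always. There are at most $\log_2(20\lambda_0Q/\bar\varepsilon)$ resets, each costing $\mathcal O(p^2)$ calls.

From the first null update on, $m$ is nondecreasing and, by Lemma 4.3, at most $\bar m$. So the number of null updates is $n_0=\mathcal O(p\mathcal L)$.

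*Serious updates.* We bound the initial $\kappa$ from below and every later $\kappa$ from above. In step 0, where $\lambda=\delta^2m$, inequality (4) at $u=x_*$ and at $u=y$ gives
$$\frac\delta{2\lambda}\|y-\hat x_0\|^2+\frac\lambda4\|g\|^2\le\bar\varepsilon+\frac{D^2}\lambda,\qquad e\le\bar\varepsilon+\frac{\|y-\hat x_0\|^2}{2\lambda}.$$
Thus the initial value $\kappa_0$ satisfies $1/\kappa_0=\mathcal O(p^5)(1+QD^2/\bar\varepsilon^2)$.

Let $\bar D=2D+4\sqrt{\bar\varepsilon/\mu}$, and suppose that $\kappa\ge p(1+\bar D^2/(m\bar\varepsilon))$. Since $b>0$, we have $e\le2\bar\varepsilon$ and $\|g\|^2\le\mu\bar\varepsilon$. The inequalities
$$\tfrac\mu2\|y-x_*\|^2\le\Delta(y)\le e+\|g\|\,\|y-x_*\|$$
then give $\|y-x_*\|\le4\sqrt{\bar\varepsilon/\mu}$. So the left side of the test in step 1 is at most
$$e+\bar D\|g\|\le e+\frac{m(1+\kappa)}2\|g\|^2+\frac{\bar D^2}{2m\kappa}\le\hat\varepsilon\Big(1+\frac1\kappa\Big)+\frac{\bar D^2}{2m\kappa}\le\bar\varepsilon,$$
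and the method stops. Hence $\kappa=\mathcal O(p)(1+Q\bar D^2/\bar\varepsilon^2)$ throughout.

After $n_1$ serious updates, $\kappa\ge\kappa_0(1+\delta^2)^{n_1}(1+\delta)^{-2n_0}$. It follows that $n_1=\mathcal O(p^2(\mathcal L+\log p))=\mathcal O(p^3\mathcal L)$.

*Total cost.* Before the first null update, each call of BB costs $\mathcal O(p^2)$. Afterwards $\lambda\le\bar m$, so the second terms of (5) add up to $\mathcal O(p^7)(1+\sqrt{L/\mu})\mathcal L$.

For the first terms of (5), we sum $\lambda/\varepsilon$ over the calls made after the first null update. By (20), (21), Lemma 4.4 and the invariant $Z\le\zeta m$, the serious ones contribute at most $4(1+\delta^2)\zeta\bar m$. The null ones contribute at most $3\delta^2\zeta(1+p)\bar m$, because their values of $m$ form a geometric sequence. Since $4\zeta\bar m=(1+\mathcal O(\delta))\pi^2/(\mu\bar\varepsilon)$, we obtain (10). ∎

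### 4.3 Proof of Theorem 2.4

Let $G=\sqrt2M$. For orthonormal vectors $e_1,\dots,e_N$ and numbers $\xi_i,\eta_i\ge0$ to be chosen, set
$$b_k=Ge_k+\mu\sum_{i<k}\eta_i\xi_ie_i,\qquad f(x)=\max_{k\le N}\langle-b_k,x\rangle,\qquad\bar x=\sum_{i\le N}\xi_ie_i.$$
The oracle returns $-b_k$ for the least maximizing index $k$.

We may assume that the method queries $x_1,\dots,x_{N-1}$ and outputs $x_N$. Once $x_k$ is known, choose $e_k$ orthogonal to $x_1,\dots,x_k$ and $e_1,\dots,e_{k-1}$. Then $\langle b_j,x_k\rangle=\langle b_k,x_k\rangle$ for $j\ge k$. So the answer at $x_k$ does not depend on later choices, and the construction is consistent. Since $x_N\perp e_N$,
$$\phi(x_N)\ge-\langle b_N,x_N\rangle+\frac\mu2\|x_N\|^2\ge-\frac\mu2\sum_{i<N}\eta_i^2\xi_i^2.\tag{22}$$

If $\mu=0$, take $\xi_i=d/\sqrt N$. Then $\|b_j-b_k\|\le2M$ and $\phi(\bar x)=-Gd/\sqrt N<-\bar\varepsilon$, which proves the theorem.

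*Choice of the coefficients for $\mu>0$.* Take $\omega$ from (6), and let $\varrho=\mathcal N^{-1/2}$, $s=\omega/\mathcal N$ and $c=d^2\cot\omega$. Define
$$E(v)=\frac{\mu c\sqrt{1+v^2}}{\sin\omega},\qquad\eta(v)=\frac{E'(v)}{\mu c},\qquad v_1=\tan((1-\varrho)\omega),\qquad v_{k+1}=v_k-s(1+v_k^2).$$
We have $sv_1\le\varrho^2(\pi/2)\cot(\varrho\pi/2)\le\varrho$. So, while $v_k\ge0$,
$$\arctan v_k-\arctan v_{k+1}=\arctan\frac s{1-sv_k}\le\frac s{1-\varrho}.$$
Since $N\le(1-\varrho)^2\mathcal N$, induction gives $v_{N+1}\ge0$.

Let $\xi_k^2=c(v_k-v_{k+1})$, and let $\eta_k$ be the mean of $\eta$ on $[v_{k+1},v_k]$. Then $\|\bar x\|\le d$, and the $\eta_k$ are positive and decreasing. By (6), $G^2s=\mu^2c/\sin^2\omega$. Hence
$$G\xi_k=E(v_k),\qquad\mu\eta_k\xi_k^2=E(v_k)-E(v_{k+1}).\tag{23}$$

*Condition (A2).* For $j<k$, (23) gives
$$\|b_k-b_j\|^2=2G^2-2\mu\eta_jE(v_j)+\mu^2\sum_{j\le i<k}\eta_i^2\xi_i^2\le2G^2-\mu\eta_jE(v_j)\le4M^2.$$

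*The gap.* By (23), $\langle b_k,\bar x\rangle=E(v_1)$ for every $k$. Using (22), (23) and Jensen's inequality, we get
$$\begin{aligned}\phi(x_N)-\phi(\bar x)&>E(v_1)-\frac\mu2\sum_{i\le N}(1+\eta_i^2)\xi_i^2=E(v_{N+1})-\frac\mu2\sum_{i\le N}(1-\eta_i)^2\xi_i^2\\&\ge E(0)-\frac{\mu c}2\int_0^{\tan\omega}(1-\eta(v))^2\,dv.\end{aligned}$$
The integral equals $2/\sin\omega-(\omega+\sin\omega\cos\omega)/\sin^2\omega$. So the last expression is $\mu c(\omega+\sin\omega\cos\omega)/(2\sin^2\omega)$, which equals $\bar\varepsilon$ by (6). ∎

## 5 Concluding remarks

Theorems 2.2 and 2.4 show that $\mu_\phi$-universality does not change the leading term of the nonsmooth oracle complexity of (1). Theorem 2.3 shows that a checkable stopping test multiplies that term by at most four as $\bar\varepsilon\to0$.

These results have three limitations. First, the powers of $1/\delta$ in (9) and (10) are large and have not been optimized. In particular, U-MT settles an oracle complexity question and is not proposed as a practical method. Second, both methods take $\bar\varepsilon$ as input and exploit strong convexity, as in [1], whereas [5, 6, 7] need no target accuracy and only quadratic growth. Third, we have not determined the exact constant for checkable termination. Our results place it between $\pi^2/4$ and $\pi^2$.

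## Appendix A. Technical results

### A.1 Two auxiliary lemmas

**Lemma A.1.** *Let $\omega$ and $T=T(\mu,d)$ be as in (6). Set $\theta=\omega/(\omega+\sin\omega\cos\omega)$, with $\theta=1/2$ if $\mu=0$. Then $\theta\in[1/2,1)$, the bounds (7) hold, and*
$$\omega^2=\theta\mu\bar\varepsilon T,\qquad(\omega\cot\omega)^2d^2=2\theta(1-\theta)\bar\varepsilon^2T.$$

*Proof.* The case $\mu=0$ is immediate, so let $\mu>0$. The range of $\theta$ follows from $0<\sin\omega\cos\omega\le\omega$. The first identity restates the definition of $T$. The equation for $\omega$ reads $\mu d^2\cot^2\omega=2(1-\theta)\bar\varepsilon$, and multiplying it by the first identity gives the second.

The function $\omega+\sin\omega\cos\omega$ has derivative $2\cos^2\omega$. It is therefore increasing and at most $\min\{\pi/2,2\sin\omega\}$. Thus $\mu\bar\varepsilon T\le\pi^2/4$, and
$$\frac{\bar\varepsilon^2T}{d^2}=\omega\cot\omega\cdot\frac{(\omega+\sin\omega\cos\omega)^2}{2\sin^2\omega}\le2.$$
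If $\omega\ge\pi/4$, then $\mu\bar\varepsilon T\ge\frac\pi4(\frac\pi4+\frac12)>1$. If $\omega<\pi/4$, the second identity gives $\bar\varepsilon^2T/d^2\ge2(\omega\cot\omega)^2\ge\pi^2/8>1$. ∎

The next lemma shows that, along a path, subgradients of diameter $\beta$ act on average like subgradients of norm $\beta/\sqrt2$, the radius given by Jung's theorem. This is what makes the leading constant in (5) sharp.

**Lemma A.2.** *Let $q=p^2$. Let $F$ be convex, with linearizations $\ell_l$ of slopes $g_l$ at points $u_0,\dots,u_q$. Let $\beta=\max_{l,l'}\|g_l-g_{l'}\|$ and $V^2=\sum_{l=1}^q\|u_l-u_{l-1}\|^2$. Then*
$$\sum_{l=1}^q[F(u_l)-\ell_{l-1}(u_l)]\le\frac{p+1}{\sqrt2}\,\beta V.$$

*Proof.* Let $\hat\ell_l$ be the mean of the $n_l=q-l+1$ functions $\ell_l,\dots,\ell_q$, and let $\hat g_l$ be its slope. Set $E_l=(F-\hat\ell_l)(u_l)\ge0$, so that $E_q=0$. Since $\ell_{l-1}$ is exact at $u_{l-1}$, we have $E_{l-1}\le(F-\hat\ell_l)(u_{l-1})$. Hence
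$$F(u_l)-\ell_{l-1}(u_l)\le E_l-E_{l-1}+\langle\hat g_l-g_{l-1},u_l-u_{l-1}\rangle.$$
By summation and the Cauchy–Schwarz inequality, it suffices to show that $\sum_l\|\hat g_l-g_{l-1}\|^2\le(p+1)^2\beta^2/2$.

The update formula for a sample variance gives
$$\sum_{l=1}^q\frac{n_l}{n_l+1}\|\hat g_l-g_{l-1}\|^2=\sum_{l=0}^q\|g_l-\hat g_0\|^2=\frac1{q+1}\sum_{l<l'}\|g_l-g_{l'}\|^2\le\frac{q\beta^2}2.$$
The remaining part is $\sum_l\|\hat g_l-g_{l-1}\|^2/(n_l+1)\le\beta^2\log(q+1)\le p\beta^2$. Finally, $p^2/2+p\le(p+1)^2/2$. ∎

### A.2 Proof of Proposition 2.1

*Reduction.* It suffices to find $y\in\operatorname{dom}h$ and an affine function $\ell\le f$ with
$$\phi(y)+\frac\chi{2\lambda}\|y-x\|^2-\varepsilon\le\min_u\Big\{(\ell+h)(u)+\frac1{2\lambda}\|u-x\|^2\Big\}.\tag{24}$$
Indeed, let $x^+$ attain the minimum and set $s=(x-x^+)/\lambda$. Then $s\in\partial(\ell+h)(x^+)$, so $\gamma=(\ell+h)(x^+)+\langle s,\cdot-x^+\rangle$ lies below $\phi$ and satisfies (4).

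Replacing $h$ by $h+\chi\|\cdot-x\|^2/(2\lambda)$ and $\lambda$ by $\lambda/(1-\chi)$ reduces (24) to the case $\chi=0$, which we now treat.

*Entering the domain.* Let $\ell^0=\ell_f(\cdot;\hat x_0)$ and $\psi(t)=\min_u\{(\ell^0+h)(u)+\|u-x\|^2/(2t)\}$. Set
$$t=\frac{\delta\lambda\varepsilon}{\max\{\varepsilon,\phi(\hat x_0)-\psi(\lambda)\}}\le\delta\lambda,$$
and let $z\in\operatorname{dom}h$ attain $\psi(t)$. Since $\psi(t)\ge\psi(\lambda)$, every $u$ satisfies
$$t\phi(\hat x_0)\le t(\ell^0+h)(u)+\tfrac12\|u-x\|^2-\tfrac12\|u-z\|^2+\delta\lambda\varepsilon.\tag{25}$$

*Trials.* Let $A(r)=(\lambda-t)(1+\delta)r^2/(r+\delta)$ and $q=p^2$. Start with $r=0$, $\bar\rho=1$ and $y=z$. While $r<1$, perform the following trial.

1. Set $\rho=\min\{\bar\rho,1-r\}$, $a=A(r+\rho)-A(r)$ and $\alpha=a/A(r+\rho)$. Let $F(u)=\alpha^{-1}f((1-\alpha)y+\alpha u)$.
2. Set $u_0=z$, and denote by $\ell_l$ the linearization of $F$ at $u_l$. For $l=1,\dots,q$, let $u_l$ minimize $\ell_{l-1}+h+q\|\cdot-u_{l-1}\|^2/(2a)$.
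3. With $V$ as in Lemma A.2, compute
$$\mathcal E=\frac aq\sum_{l=1}^q[F(u_l)-\ell_{l-1}(u_l)]-\frac{V^2}2.$$
4. If $\mathcal E\le(1-\delta)\lambda\varepsilon\rho$, *accept*: replace $(r,z,y)$ by $(r+\rho,u_q,y^+)$, where $y^+=(1-\alpha)y+\frac\alpha q\sum_{l=1}^qu_l$. Otherwise *reject*: divide $\bar\rho$ by $1+\delta$.

Each trial makes $q+1$ oracle calls, all in $\operatorname{dom}h$.

*Correctness.* Summing the optimality inequalities of the $q$ prox steps gives, for every $u$,
$$\frac aq\sum_{l=1}^q(F+h)(u_l)\le\frac aq\sum_{l=1}^q(\ell_{l-1}+h)(u)+\tfrac12\|u-z\|^2-\tfrac12\|u-u_q\|^2+\mathcal E.$$
By convexity, the left side is at least $A(r+\rho)\phi(y^+)-A(r)h(y)$. Also,
$$a\,\ell_l(u)\le A(r)f(y)+a\,\ell_f(u;(1-\alpha)y+\alpha u_l).$$
Hence, for an average $\bar\ell$ of linearizations of $f$,
$$A(r+\rho)\phi(y^+)-A(r)\phi(y)\le a(\bar\ell+h)(u)+\tfrac12\|u-z\|^2-\tfrac12\|u-u_q\|^2+\mathcal E.$$
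Add these inequalities over the accepted trials to (25), and use $A(1)=\lambda-t$. This gives (24) for the better of $\hat x_0$ and the final $y$, with $\ell$ the weighted average of $\ell^0$ and the functions $\bar\ell$.

*Complexity.* By (A2), the slopes in one trial have diameter at most $2M+\alpha LpV$. If $a\alpha L\le\delta/2$, Lemma A.2 gives
$$\mathcal E\le\sqrt2\,(1+\delta)\delta aMV-\frac{1-\delta}2V^2\le\frac{(1+\delta)^2a^2M^2}{(1-\delta)q}.$$
We have $A'\le(1+\delta)\lambda$ and $(\sqrt A)'\le\sqrt{(1+\delta)p\lambda}$. Therefore $a\le(1+\delta)\lambda\rho$ and $a\alpha\le4(1+\delta)p\lambda\rho^2$. It follows that a trial is accepted whenever $\rho\le1/\bar N$, where
$$\bar N=\max\Big\{1,\;3p\sqrt{\lambda L},\;\frac{(1+\delta)^4\lambda M^2}{(1-\delta)^2q\varepsilon}\Big\}.$$

So $\bar\rho\ge1/((1+\delta)\bar N)$ throughout. There are at most $(1+\delta)\bar N+1$ accepted trials and at most $1+2p\log\bar N\le2\delta\bar N+\mathcal O(p^2)$ rejected ones. Multiplying by $q+1$, and adding the calls at $\hat x_0$ and at the final $y$, gives (5).

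Finally, the condition $\lambda(M^2/\varepsilon+p^2L)\le1/10$ gives $\bar N=1$, also after $\lambda$ is replaced by $\lambda/(1-\delta)$. The first trial has $\rho=1$, so the procedure ends as soon as that trial is accepted. ∎
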